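# The Sample Complexity of Minimizing Clustering Objective Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor clustering is consistent for objective functions that are uniformly continuous and have a very rapidly converging estimator. This guarantee is asymptotic and is stated in $\mathbb R^d$. We replace it by a finite sample theorem and determine what each of the two assumptions is worth. Suppose that $k$ points suffice to evaluate any fixed partition up to $\varepsilon$, and that relabeling a set of mass $\eta$ changes the objective by at most $\varepsilon$. For a fixed number $K$ of clusters, we show that on the order of
$$k^2\min\{\sqrt k,\,1/\eta\}$$
points are sufficient, and in the worst case necessary, to construct a partition of the whole space within $4\varepsilon$ of the best measurable one. The bound involves no dimension and no approximation error. Without any continuity, the order is $k^{5/2}\log^2K$, sharp in both parameters. As a consequence, strong consistency in polynomial time needs neither continuity of the objective nor a convergence rate for its estimator.

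## 1 Introduction

A clustering objective $Q$ assigns a cost to each partition of a space carrying an unknown distribution $P$. Estimating the cost of one partition from a sample is usually easy. Finding a partition of nearly minimal cost is harder: the best labeling of the sample may exploit accidents of that sample, and it does not say how to label unseen points.

Von Luxburg, Bubeck, Jegelka and Kaufmann (2007) gave a general solution, developed further by Bubeck and von Luxburg (2009). Their nearest neighbor clustering minimizes an estimator $Q_n$ over the partitions of $\mathbb R^d$ that are constant on the Voronoi cells of $s$ seeds. Their Theorem 1 proves convergence in probability to the optimum over almost everywhere continuous partitions. It requires that $s\to\infty$, that side constraints are estimated consistently, that $Q$ is uniformly continuous, and that the deviation probabilities of $Q_n$ are $o(K^{-s}(2n)^{-(d+1)s^2})$ uniformly over Voronoi partitions.

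That theorem gives no sample size, and no analysis of the same algorithm can give a distribution-free one. Let $P$ be uniform on $\{1,\dots,M\}$ and let $Q(f)=P(f(X)\not\equiv X \bmod 2)$. This objective is Lipschitz, is easy to estimate, and has minimum zero. Yet every partition constant on $n$ intervals costs at least $1/2-n/(2M)$.

We therefore let the objective, rather than a metric, decide how a labeling is extended. We start from the unrestricted optimum on a sample and gradually exchange that sample for fresh, greedily labeled points. The greedy rules used along the way are then combined into one partition. We prove that this procedure minimizes every objective that can be estimated uniformly over partitions, and that its sample size is optimal in the worst case.

## 2 Exchange clustering

Let $\mathcal X$ be a standard Borel space, for example $\mathbb R^d$ or a separable Hilbert space. All data points are independent with law $P$. Fix $K\ge2$ and put $L=\log_2K$. The letters $C,c$ denote positive universal constants that may change from line to line.

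A *partition* is a measurable map $f:\mathcal X\to[K]$. A *soft partition* $g$ measurably assigns to each $x$ a distribution $g(x)$ on $[K]$. A *kernel* is a symmetric measurable function $h$ of $k$ labeled points $z=(x,y)$, with values in $[0,1]$. For a list $\mathbf w$ of at least $k$ labeled points, $U(\mathbf w)$ is the mean of $h$ over its sublists of length $k$. We write
$$R_h(g)=\mathbb E\,h\big((X_1,Y_1),\dots,(X_k,Y_k)\big),$$
where the pairs are independent and $Y_i\sim g(X_i)$.

**The exchange.** This subroutine aims to maximize $R_h$. It uses *old* points $X_1,\dots,X_m$ and *new* points $X'_1,\dots,X'_m$. For $\mathbf y\in[K]^m$ and labeled points $Z_1,\dots,Z_t$, let
$$\Phi(\mathbf y;Z_1,\dots,Z_t)=\mathbb E_O\,U\big((X_i,y_i)_{i\in O},Z_1,\dots,Z_t\big),$$
where $O$ is a uniform subset of $[m]$ of size $m-t$. For $t=1,\dots,m$, breaking ties lexicographically, set
$$\mathbf y^t=\operatorname*{argmax}_{\mathbf y}\Phi(\mathbf y;Z_1,\dots,Z_{t-1}),$$
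$$g_t(x)=\operatorname*{argmax}_{y}\Phi\big(\mathbf y^t;Z_1,\dots,Z_{t-1},(x,y)\big),\qquad Z_t=(X'_t,g_t(X'_t)).$$
The output $\bar g$ is the soft partition that labels $x$ by $g_t(x)$ for a uniform $t$. The starting value $V_h=\max_{\mathbf y}\Phi(\mathbf y)$ is the discrete optimum on the old points.

**Noise.** Applying *noise of level $\omega$* means replacing each label, independently with probability $\omega$, by a uniform label. Let $h^\omega$ be the expectation of $h$ after noise is applied to its arguments, and let $g^\omega$ be $g$ followed by noise. Then $R_{h^\omega}(g)=R_h(g^\omega)$.

**Rounding.** Fix nested finite measurable grids $\Pi_1,\Pi_2,\dots$ on $\mathcal X$ that eventually separate any two points. To *round $g$ at level $q$*, draw an independent uniform number in $(0,1)$ for each cell of $\Pi_q$. Label $x$ by the quantile of $g(x)$ at the number drawn for its cell.

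**The algorithm.** An *estimator* $Q_k$ is a measurable function of $k$ labeled points with values in $\mathbb R\cup\{\infty\}$. Its value on $(X_i,f(X_i))_{i\le k}$ is written $Q_k(f)$. Whenever we evaluate $Q_k$, repeated points first receive the label of their first occurrence. Let $h_\theta$ be the average of $\mathbb 1\{Q_k\le\theta\}$ over all orderings of the arguments. For a partition $f$,
$$p_\theta(f):=R_{h_\theta}(f)=\mathbb P(Q_k(f)\le\theta).$$
One *run* uses $3m$ points.

1. On the first $m$ points, find the least $\hat\theta$ for which the discrete optimum of $h_{\hat\theta}^\omega$ is at least $0.7$. If there is none, put $\hat\theta=0$.
2. On the other $2m$ points, perform the exchange for $h_{\hat\theta}^\omega$, obtaining $\bar g$.
3. Round $\bar g^{\,\omega}$ at the least level that separates all distinct old points.

*Exchange clustering* with confidence parameter $\delta\in(0,1)$ makes $s_0=\lceil7\ln(2/\delta)\rceil$ independent runs. It evaluates $Q_k$ for each resulting partition on $b_0=\lceil32\ln(2s_0/\delta)\rceil$ fresh blocks of $k$ points. The *score* of a partition is the $\lceil3b_0/8\rceil$-th smallest of these values. The output $f_n$ is a partition of least score.

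For $m\ge k^2$, exhaustive search performs steps 1 and 2, and evaluates $\bar g$ at a point, with $e^{O(mL)}$ arithmetic operations and calls to $Q_k$.

## 3 Consistency of exchange clustering

Let $Q$ be any function from partitions to $\mathbb R\cup\{\infty\}$, and let $Q^*$ be its infimum. It may depend on $P$, and the algorithm sees only $Q_k$. Side constraints are expressed through the value $\infty$. Put $\operatorname{dist}(f,g)=P(f(X)\ne g(X))$.

**Theorem 1 (Finite sample guarantee for exchange clustering)** *Let $\varepsilon\ge0$, $\theta\in\mathbb R$ and $\eta\in[0,1]$. Suppose the following.*

1. *For every partition $f$, $\ \mathbb P(Q_k(f)+\varepsilon<Q(f))\le1/4$.*
2. *There is a partition $f^\circ$ such that $\mathbb P(Q_k(f)\le\theta)\ge3/4$ whenever $\operatorname{dist}(f,f^\circ)\le\eta$.*

*Let*
$$n\ \ge\ C\,k^2\min\Big\{\sqrt k\,L^2,\ \frac{KL}{\eta}\Big\}\ln\frac2\delta .$$
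*Then exchange clustering, with $m$ and $\omega$ depending only on $k,K,\eta$, uses at most $n$ points and satisfies $Q(f_n)\le\theta+\varepsilon$ outside an event of probability at most $\delta$.*

The main special case is that of a real-valued $Q$, bounded below, with
$$\sup_f\mathbb P\big(|Q_k(f)-Q(f)|>\varepsilon\big)\le\tfrac14,\tag{E}$$
$$\operatorname{dist}(f,g)\le\eta\ \Longrightarrow\ |Q(f)-Q(g)|\le\varepsilon.\tag{C}$$
Taking $Q(f^\circ)\le Q^*+\varepsilon$ and $\theta=Q^*+3\varepsilon$ gives $Q(f_n)\le Q^*+4\varepsilon$. For $\eta=0$, assumption (E) alone suffices.

The proof rests on the following proposition, which is proved in Section 4.

**Proposition 2 (Loss of the exchange)** *Let $m\ge12k^2L$ and $N=m/L^2$.*

*(a) If $N\ge12k^{5/2}$, then every kernel $h$ satisfies*
$$\mathbb EV_h-\mathbb ER_h(\bar g)\le C\big(k^{5/4}+k\log_2^{3/2}N\big)\big/\sqrt N.$$

*(b) If $h=h_0^\omega$ for a kernel $h_0$ and $\omega\in(0,1]$, then*
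$$\mathbb EV_h-\mathbb ER_h(\bar g)\le Ck\sqrt{KL/(\omega m)}.$$

*Proof of Theorem 1.* If the first term of the minimum is the smaller one, take $\omega=0$ and $m=\lceil C_0k^{5/2}L^2\rceil$. Otherwise take $\omega=\eta/100$ and $m=\lceil C_0k^2KL/\eta\rceil$. The bound in (a) is at most $CkN^{-2/5}$. So for a large universal $C_0$, the loss in Proposition 2 is at most $0.05$ in both cases. The total number of points, $3ms_0+kb_0$, is as claimed.

*Rounding.* Let $\pi_q$ be the probability that, among $k$ independent points, two distinct ones share a cell of $\Pi_q$. Then $\pi_q\to0$. If $f$ is obtained by rounding $g$ at level $q$, then for every $\theta'$,
$$|\mathbb E\,p_{\theta'}(f)-R_{h_{\theta'}}(g)|\le\pi_q.\tag{1}$$
Indeed, on a separated $k$-tuple both experiments give the distinct points $x$ independent labels with laws $g(x)$.

The level chosen in step 3 satisfies $\mathbb E\pi_q\le k/m\le0.01$. This follows from exchangeability, since a fresh $k$-tuple is unseparated only if it needs a strictly higher level than each of $\lfloor m/k\rfloor$ disjoint blocks of old points.

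*The threshold.* Write $V(\theta')$ for the discrete optimum of $h^\omega_{\theta'}$. We claim that
$$\mathbb EV(\theta)\ge R_{h_\theta}\big((f^\circ)^\omega\big)\ge0.74.\tag{2}$$
The first inequality follows by labeling the sample with $f^\circ$. The second is immediate if $\omega=0$. Otherwise, a rounding $f$ of $(f^\circ)^\omega$ has $\mathbb E\operatorname{dist}(f,f^\circ)\le\eta/100$. Markov's inequality and Condition 2 give $\mathbb Ep_\theta(f)\ge0.99\cdot0.75$. Now let $q\to\infty$ in (1).

Changing one point changes $V(\theta')$ by at most $k/m$. By McDiarmid's inequality, a deviation of $0.04$ from the mean in a given direction has probability at most $1/8$, once $C_0$ is large. In particular $V(\theta)\ge0.7$ with probability at least $7/8$.

Since $V$ is nondecreasing, the event that $V(\theta')\ge0.7$ for some $\theta'$ with $\mathbb EV(\theta')<0.66$ is an increasing countable union of events of probability at most $1/8$. Thus, with probability at least $3/4$, we have $\hat\theta\le\theta$ and the function $\mathbb EV(\cdot)$ is at least $0.66$ at $\hat\theta$.

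Conditionally on such a $\hat\theta$, Proposition 2 and (1) show that the output $f$ of the run has $\mathbb Ep_\theta(f)\ge\mathbb Ep_{\hat\theta}(f)\ge0.6$. Hence $p_\theta(f)\ge1/2$ with conditional probability at least $1/5$, and with unconditional probability at least $0.15$.

*Selection.* Except with probability $0.85^{s_0}\le\delta/2$, some run has $p_\theta\ge1/2$. By Hoeffding's inequality, except with probability $s_0e^{-b_0/32}\le\delta/2$, all candidates with $p_\theta\ge1/2$ score at most $\theta$ and all candidates with $p_\theta\le1/4$ score above $\theta$. Then $p_\theta(f_n)>1/4$, and Condition 1 forces $Q(f_n)\le\theta+\varepsilon$. ∎

**Theorem 3 (Strong consistency and rates)** *Fix $K$ and let $Q^*$ be finite.*

*(a) Suppose that for every $\varepsilon>0$, Conditions 1 and 2 hold for all large $k$ with $\theta=Q^*+\varepsilon$ and $\eta=0$. If $k=k(n)\to\infty$, $k^{5/2}\log n/n\to0$ and $\delta=n^{-2}$, then $Q(f_n)\to Q^*$ almost surely.*

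*(b) Let $\alpha\in(0,1/2]$ and $\beta\in(0,1]$. Suppose that for all $k,f,g$,*
$$\mathbb E|Q_k(f)-Q(f)|\le k^{-\alpha},\qquad |Q(f)-Q(g)|\le\operatorname{dist}(f,g)^\beta.\tag{3}$$
*Then, for $\varepsilon\in(0,1]$, $O(\varepsilon^{-\chi}\ln(2/\delta))$ points give $Q(f_n)\le Q^*+\varepsilon$ with probability at least $1-\delta$, where*
$$\chi=\frac2\alpha+\min\Big\{\frac1{2\alpha},\frac1\beta\Big\}.$$
*Without the second assumption in (3), the same holds with $\chi=5/(2\alpha)$.*

*Proof.* Part (a) follows from Theorem 1 and the Borel–Cantelli lemma. In (b), assumptions (E) and (C) hold at accuracy $\varepsilon/4$ with $k=\lceil(16/\varepsilon)^{1/\alpha}\rceil$ and $\eta=(\varepsilon/4)^{1/\beta}$. Without continuity, use $\eta=0$. ∎

Part (a) applies whenever $\sup_f\mathbb P(|Q_k(f)-Q(f)|>\varepsilon)\to0$ for each $\varepsilon$, however slowly. With $k=\lceil(\log n)^{1/3}\rceil$, the optimization takes $n^{o(1)}$ operations. We give three applications.

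**Estimators controlled only on Voronoi partitions.** Take the setting of von Luxburg et al. (2007) without side constraints. Thus $Q$ is uniformly continuous on partitions of $\mathbb R^d$, and $Q_k$ satisfies their deviation bound for $s(k)\to\infty$ seeds. Let $\mathcal G_k$ consist of the partitions constant on the Voronoi cells of the first $s'=\min\{s(k),\lfloor\sqrt k\rfloor\}$ points of a fixed dense sequence. Redefine $Q_k$ to be $\infty$ on labeled samples that agree with no member of $\mathcal G_k$.

Choose $\eta>0$ as in (C). By a union bound, the new estimator underestimates $Q(f)$ by more than $2\varepsilon$ with probability at most
$$K^{s'}\Big(\max_{g\in\mathcal G_k}\mathbb P(|Q_k(g)-Q(g)|>\varepsilon)+(1-\eta)^k\Big)\longrightarrow0.$$
Approximating clusters from inside by disjoint compact sets shows that $\min_{\mathcal G_k}Q\to Q^*$. So the hypotheses of Theorem 3(a) hold.

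**Normalized cut.** Take any measurable similarity with values in $[0,1]$, and fix $v_0>0$. Let $Q=\sum_y\mathrm{cut}_y/\mathrm{vol}_y$ if all cluster volumes exceed $v_0$, and $Q=\infty$ otherwise. Define $Q_k$ likewise from the U-statistics for cuts and volumes, with volume threshold $v_0+\zeta$, where $\zeta^2=\ln(16K)/(k-1)$.

By Hoeffding's inequality for U-statistics, all $2K$ estimates are $\zeta$-accurate with probability at least $1-4Ke^{-(k-1)\zeta^2}=3/4$. On this event, a finite $Q_k(f)$ implies $|Q_k(f)-Q(f)|\le2K\zeta/v_0$. Theorem 1 with $\eta=0$ therefore gives $Q(f_n)\le Q(f^\circ)+4K\zeta/v_0$ with probability at least $1-\delta$, for any fixed $f^\circ$ whose volumes exceed $v_0+2\zeta$.

**An unspecified number of clusters.** Suppose $Q_k$ sees only which points share a label. For $\eta=0$, we may then replace $K$ in Theorem 1 by $\min\{K,50k^2\}$, even if countably many clusters are allowed. To see this, map the labels of $f^\circ$ independently and uniformly into $[50k^2]$. Two distinct labels among $k$ points merge with probability at most $0.01$. So some partition with $50k^2$ labels has $p_\theta\ge0.74$, which is all that (2) requires.

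## 4 Analysis of the exchange

We now prove Proposition 2. Throughout, $\kappa=6kL/m$, so that $\kappa\le1/(2k)$.

### 4.1 Gains and probes

For a list $\mathbf w$ of length at least $k$, define the *gain* of $z$ by
$$U(\mathbf w,z)=U(\mathbf w)+\frac{k}{|\mathbf w|+1}\,a(z,\mathbf w).\tag{4}$$
Thus $a(z,\mathbf w)\in[-1,1]$ is the mean of $h$ over the $k$-sublists containing $z$, minus $U(\mathbf w)$. Put $\sigma(x,\mathbf w)=\sum_ya((x,y),\mathbf w)^2\le K$.

A *probe* $W$ of $\mathbf w$ is a uniform sublist whose length is uniform in $\{k,\dots,2k-1\}$. It satisfies $\mathbb Ea(z,W)=a(z,\mathbf w)$.

**Lemma 4 (Gains are small)** *Let $z_i=(x_i,y_i)$, $i\le m$, be any list, and let $W^{(i)}$ be a probe of the list without $z_i$. Then $\sum_i\mathbb Ea(z_i,W^{(i)})^2\le m/k$. If $h=h_0^\omega$, then also $\sum_i\mathbb E\sigma(x_i,W^{(i)})\le Km/(\omega k)$.*

*Proof.* Order the list at random, and let $U_j$ be $U$ of the first $j$ entries. This is a reverse martingale in $[0,1]$, so $\sum_{j=k}^{2k-1}\mathbb E(U_{j+1}-U_j)^2\le1/4$. By (4), the gain of entry $j+1$ against the first $j$ entries has absolute value at most $2|U_{j+1}-U_j|$. Averaging over $j$ gives the first claim.

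For the second, let $a_0$ be the gain for $h_0$, and let tildes denote noisy versions. We use Jensen's inequality and the fact that the noise matrix is doubly stochastic with entries at least $\omega/K$:
$$\sigma(x_i,\mathbf w)\le\mathbb E\sum_ya_0((x_i,y),\tilde{\mathbf w})^2\le\frac K\omega\,\mathbb E\,a_0(\tilde z_i,\tilde{\mathbf w})^2.$$
Now apply the first claim to $h_0$ and the noisy list. ∎

For laws $\mu,\nu$ with densities $p,q$, let $H^2=\int(\sqrt p-\sqrt q)^2$ be the squared Hellinger distance. It is jointly convex, does not increase under measurable maps, and is bounded both by $2$ and by the relative entropy. Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. From $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$ and $q\le2p+2(\sqrt p-\sqrt q)^2$ we get
$$|\mu\varphi-\nu\varphi|\le2H\|\varphi\|_\mu+H^2\|\varphi\|_\infty,\qquad \nu|\varphi|\le2\mu|\varphi|+2H^2\|\varphi\|_\infty.\tag{5}$$

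**Lemma 5 (Few labels reveal little)** *Let $\xi_1,\dots,\xi_m$ have law $P$. Let $\Gamma_1,\dots,\Gamma_m$ be random elements such that $(\Gamma_i,\xi_i)$ is a function of $\Gamma_{i+1}$. Let $W$ be a random list of $s$ labeled points with positions $\Xi$. Suppose that $\xi_i$ is independent of $(\Gamma_i,\Xi)$ for all $i$ outside a fixed set $S$. Let $H_i$ be the Hellinger distance between the law of $(\xi_i,\Gamma_i,W)$ and $P\otimes\operatorname{law}(\Gamma_i,W)$. Then $\sum_{i\notin S}H_i^2\le sL$.*

*Proof.* Let $Y$ be the labels of $W$. For $i\notin S$, the relative entropy between the two laws equals $\operatorname{Ent}(Y\mid\Gamma_i,\Xi)-\operatorname{Ent}(Y\mid\Gamma_i,\xi_i,\Xi)$. These differences are nonnegative for all $i$. Since $\Gamma_{i+1}$ determines $(\Gamma_i,\xi_i)$, their sum is at most $\operatorname{Ent}(Y)\le s\ln K$. ∎

### 4.2 Reduction to one step

Fix $t$, and put $r=m-t+1$ and $\rho=r/m$. Let $z_i=(X_i,y^t_i)$. Let $B$ consist of $Z_1,\dots,Z_{t-1}$ and the $z_i$ with $i$ in a uniform $(r-1)$-set $O$. Given the data, let $\Lambda$ be the law of a probe of $B$, including the choice of $O$. Let $\Lambda_i$ be this law conditioned on $i\notin O$. Define
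$$A(z)=\mathbb E_\Lambda a(z,W),\qquad A_i(z)=\mathbb E_{\Lambda_i}a(z,W),\qquad F(x)=\max_yA(x,y).$$

To couple $\Lambda$ with $\Lambda_i$, replace $i$, if it lies in $O$, by a uniform index outside $O$. The two probes then differ with probability at most $2k/m$. Hence $|A-A_i|\le4k/m$.

Let $M_t=\max_{\mathbf y}\Phi(\mathbf y;Z_1,\dots,Z_t)$. By (4),
$$M_{t-1}=\mathbb E_OU(B)+\frac km\cdot\frac1m\sum_iA_i(z_i),\qquad M_t\ge\mathbb E_OU(B)+\frac kmF(X'_t).$$
Write $P_m$ for the empirical law of the old points, and put $\Delta_t=\mathbb E(P_m-P)F$. We have $A_i(z_i)\le F(X_i)+4k/m$, and $X'_t$ is independent of $F$. Summing over $t$ gives
$$\mathbb EV_h-\mathbb EU(Z_1,\dots,Z_m)\le\frac km\sum_t\Delta_t+\frac{4k^2}m.\tag{6}$$

Next we pass from the $Z_t$ to $\bar g$. Draw ghost points $\tilde X_1,\dots,\tilde X_m$ and put $\tilde Z_i=(\tilde X_i,g_i(\tilde X_i))$. Let $u_r$ be the expected value of $U$ on the list with entries $Z_i$ for $i$ in a uniform $r$-set $O'$, and $\tilde Z_i$ elsewhere. Choose $I$ uniformly in $O'$, and let $W$ be a probe of the other entries, with index set $S$. Then
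$$u_r-u_{r-1}=\frac km\,\mathbb E\big[a(Z_I,W)-a(\tilde Z_I,W)\big].$$

Given $S$ and $O'\cap S$, the index $I$ is uniform outside $S$. Apply Lemma 5 with $\xi_i=X'_i$ and $\Gamma_i=(X_1,\dots,X_m,X'_1,\dots,X'_{i-1})$, noting that $\Gamma_i$ determines $g_i$. The laws of $(Z_I,W)$ and $(\tilde Z_I,W)$ therefore have $H^2\le2kL/(m-2k)\le\kappa$. Lemma 4 gives $\mathbb Ea(Z_I,W)^2\le m/(rk)$. By (5) and $\sum_r\sqrt{m/r}\le2m$,
$$u_m-u_0\le4\sqrt{k\kappa}+k\kappa.$$

Finally, $u_0$ and $\mathbb ER_h(\bar g)$ differ only in whether $k$ indices are drawn without or with replacement. They are therefore within $k^2/m$ of each other. With (6), this yields
$$\mathbb EV_h-\mathbb ER_h(\bar g)\le\frac km\sum_t\Delta_t+Ck\sqrt{L/m}.\tag{7}$$

It remains to bound $\Delta_t$, for which we record three facts. From now on $I$ is an independent uniform index in $[m]$. Given the data, $W_1,W_2,\dots$ are independent probes from $\Lambda$. Their index choices are independent of the data.

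First, as a function of $y_i$ alone, $\Phi(\mathbf y;Z_1,\dots,Z_{t-1})$ is a constant plus a positive multiple of $A_i(X_i,y_i)$. So $y_i^t$ maximizes $A_i(X_i,\cdot)$, and
$$0\le F(X_i)-A(z_i)\le8k/m.\tag{8}$$

Second, apply Lemma 4 to each list of $r$ old and $t-1$ new points, and then use the coupling of $\Lambda$ with $\Lambda_i$. This gives
$$\mathbb Ea(z_I,W_1)^2\le\frac1{\rho k}+\frac{2k}m\le v:=\frac3{\rho k},\qquad\text{and in case (b)}\quad\mathbb E\sigma(X_I,W_1)\le\frac{3K}{\omega\rho k}.\tag{9}$$

Third, condition on the indices used by $T$ probes. Apply Lemma 5 with $\xi_i=X_i$ and $\Gamma_i=(X_1,\dots,X_{i-1})$, taking for $S$ the old indices used. Each of the at most $2kT$ indices in $S$ contributes at most $2$. Hence
$$H^2\big((X_I,W_1,\dots,W_T),\,(X'_t,W_1,\dots,W_T)\big)\le\frac{2kT(2+L)}m\le\kappa T.\tag{10}$$

### 4.3 Noisy kernels

*Proof of Proposition 2(b).* By (5), (9) and (10), both $\mathbb E\sigma(X_I,W_1)$ and $\mathbb E\sigma(X'_t,W_1)$ are at most $\bar v=7K/(\omega\rho k)$.

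Take $T=\lfloor m/(4k)\rfloor$ probes, and define
$$\hat F(x)=\max_y\frac1T\sum_sa((x,y),W_s),\qquad\hat\sigma(x)=\frac1T\sum_s\sigma(x,W_s).$$
Given the data, $\mathbb E|F(x)-\hat F(x)|^2\le\mathbb E_\Lambda\sigma(x,W)/T$ for every $x$.

Let $P'$ be the empirical law of the $m'\ge m/2$ old points whose indices are not used by the probes. Then $P'\le2P_m$, and $\mathbb EP'F=\mathbb EP_mF$ by symmetry of the index choices. So for every $\lambda>0$,
$$\Delta_t\le3\sqrt{\bar v/T}+3\lambda\bar v+\mathbb E\big[(P'-P)\hat F-\lambda(P'+P)\hat\sigma\big].\tag{11}$$

Condition on the indices and positions in the probes. The $m'$ remaining points are still independent with law $P$. Bound the last bracket by its maximum over all labelings $u=(u_1,\dots,u_T)$ of the probes, each probe being labeled separately. Symmetrization with independent signs $\epsilon_i$ bounds the expectation of this maximum by
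$$\frac2{m'}\,\mathbb E\max_u\sum_i\big[\epsilon_i\hat F_u(X_i)-\lambda\hat\sigma_u(X_i)\big].\tag{12}$$

We remove the maximum over $y$ by the contraction argument of Maurer (2016). Since $\max_y|c_y|\le\mathbb E|\sum_y\epsilon_yc_y|$, any functions $\varphi_y$ and $\psi$ satisfy
$$\begin{aligned}2\,\mathbb E\max_u\big[\epsilon\max_y\varphi_y(u)+\psi(u)\big]&=\max_{u,u'}\big[\max_y\varphi_y(u)-\max_y\varphi_y(u')+\psi(u)+\psi(u')\big]\\&\le\mathbb E\max_{u,u'}\Big[\Big|\sum_y\epsilon_y(\varphi_y(u)-\varphi_y(u'))\Big|+\psi(u)+\psi(u')\Big]\\&=2\,\mathbb E\max_u\Big[\sum_y\epsilon_y\varphi_y(u)+\psi(u)\Big].\end{aligned}$$
Apply this to one index $i$ at a time. Let $a_{iy}(u_s)$ be the gain of $(X_i,y)$ against probe $s$ labeled by $u_s$. Then (12) is at most
$$\frac2{m'T}\sum_s\mathbb E\max_{u_s}\sum_{i,y}\big[\epsilon_{iy}a_{iy}(u_s)-\lambda a_{iy}(u_s)^2\big].$$
Each inner sum $D$ satisfies $\mathbb Ee^{2\lambda D}\le1$, and $u_s$ takes at most $K^{2k}$ values. Each expected maximum is thus at most $kL/\lambda$, so (12) is at most $\kappa/\lambda$.

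Choose $\lambda=\sqrt{\kappa/\bar v}$ in (11), and note that $1/T\le2\kappa$. We obtain $\Delta_t\le C\sqrt{KL/(\omega\rho m)}$. Substituting into (7) and using $\sum_t\rho^{-1/2}\le2m$ proves (b). ∎

### 4.4 Arbitrary kernels

Without noise, (9) controls only the label actually chosen. We therefore approximate $F$ by lower confidence bounds, whose accuracy depends on that label alone. These bounds are accurate on old points, while on new points we know only that they rarely overshoot. The next lemma is designed for this asymmetry.

**Lemma 6 (One-sided chaining)** *Let $\mu,\nu$ be probability measures whose restrictions to $\sigma$-fields $\mathcal A_0\subset\dots\subset\mathcal A_J$ have Hellinger distances $H_0,\dots,H_J$. Let $|F|\le1$ and $\|F\|_\mu\le e_{-1}$. Let $G_j$ be bounded and $\mathcal A_j$-measurable, with $\|G_j-F\|_\mu\le e_j$ and $\|(G_j-F)_+\|_\nu\le e_j$. Then*
$$\mu F-\nu F\le4H_0^2+\sum_{j=0}^J(6e_{j-1}+3e_j)H_j+2e_J.$$

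*Proof.* Let $p_j,q_j$ be the densities on $\mathcal A_j$ with respect to $\mu+\nu$, and put $E_j=\{q_j>4p_j\}$. On $E_j$ we have $\sqrt{q_j}-\sqrt{p_j}\ge\max\{\sqrt{p_j},\sqrt{q_j}/2\}$. Hence $\mu(E_j)\le H_j^2$ and $\nu(E_j)\le4H_j^2$.

Let $\tau$ be the first $j$ for which $E_j$ occurs, and $\tau=J+1$ if there is none. Put $G_{-1}=0$ and $G=G_{\tau-1}$. Splitting according to $\tau$ and applying Cauchy–Schwarz gives
$$\mu(F-G)\le\sum_{j=0}^Je_{j-1}H_j+e_J,\qquad\nu(G-F)\le4H_0^2+2\sum_{j=1}^Je_{j-1}H_j+e_J.$$
Moreover $G=\sum_{j=0}^J\varphi_j$, where $\varphi_j=\mathbb 1\{\tau>j\}(G_j-G_{j-1})$ is $\mathcal A_j$-measurable and vanishes on $E_j$. Outside $E_j$ we have $|p_j-q_j|\le3\sqrt{p_j}\,|\sqrt{p_j}-\sqrt{q_j}|$. Thus $|\mu\varphi_j-\nu\varphi_j|\le3H_j(e_j+e_{j-1})$. Adding the three estimates proves the lemma. ∎

*Proof of Proposition 2(a).* Consider the tuple formed by a point $x$, the data defining $F$, and the probes. Let $\mu$ be its law when $x=X_I$, and $\nu$ its law when $x=X'_t$. Then $\Delta_t=\mu F-\nu F$.

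Let $\hat a_y$ and $\hat b_y$ be the averages of $a((x,y),W_s)$ and of its square over $s\le T$. Define
$$G^{(T)}=\max_y\ \max_{\lambda\in\{1/2,1/4,\dots\}}\Big[\hat a_y-\lambda\hat b_y-\frac{\ln(K/\lambda^3)}{\lambda T}\Big].$$

*Overshoot.* Condition on $x$ and the data. We have $e^{u-u^2}\le1+u$ for $|u|\le1/2$, and therefore $\mathbb E\exp(\lambda T(\hat a_y-\lambda\hat b_y-A(x,y)))\le1$. So the bracket exceeds $A(x,y)+w$ with probability at most $\lambda^3e^{-\lambda Tw}/K$. Integrating against $2w\,dw$ and summing over $y$ and $\lambda$ gives, under both laws,
$$\mathbb E(G^{(T)}-F)_+^2\le\sum_{y,\lambda}\frac{2\lambda}{KT^2}=\frac2{T^2}.\tag{13}$$

*Undershoot under $\mu$.* Take $y=y_I^t$ and put $D=\ln(8KT^{3/2})$. Let $\lambda$ be the largest admissible value not exceeding $\sqrt{D/(T\hat b_y)}$. Either $\lambda=1/2$, or $2\lambda>\sqrt{D/(T\hat b_y)}\ge T^{-1/2}$, in which case $\ln(K/\lambda^3)\le D$. In both cases,
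$$\lambda\hat b_y+\frac{\ln(K/\lambda^3)}{\lambda T}\le3\sqrt{\hat b_yD/T}+\frac{2\ln(8K)}T.$$
By (9), $\mathbb E\hat b_y\le v$ and $\mathbb E(\hat a_y-A(z_I))^2\le v/T$. Together with (8), this gives
$$\|(F-G^{(T)})_+\|_\mu\le\frac{8k}m+4\sqrt{vD/T}+\frac{2\ln(8K)}T.\tag{14}$$

*Chaining.* Put $T_j=2^j\lceil L\sqrt k\rceil$ and $\ell=\log_2N$. Then $6/N\le\kappa T_0\le12k^{3/2}/N\le1$. Let $J$ be maximal with $\kappa T_J\le1$, so that $J+1\le\ell$ and $\kappa T_J>1/2$. For $T\le T_J$ we have $D\le CL\ell$ and $8k/m\le2/T$.

Let $\mathcal A_j$ be generated by $x$ and the first $T_j$ probes, and let $G_j=G^{(T_j)}$. By (10), $H_j^2\le\kappa T_j$. By (8), (9), (13) and (14), Lemma 6 applies with
$$e_{-1}=\frac C{\sqrt{\rho k}},\qquad e_j=\frac C{\sqrt\rho}\Big(\sqrt{\frac{L\ell}{kT_j}}+\frac L{T_j}\Big).$$
Using $\kappa L=6k/N$ and $N\ge k^{5/2}$, we obtain
$$\Delta_t\le\frac C{\sqrt\rho}\Big(\kappa T_0+\sqrt{\frac{\kappa T_0}k}+\ell^{3/2}\sqrt{\frac{\kappa L}k}+L\sqrt{\frac\kappa{T_0}}\Big)\le C\,\frac{k^{1/4}+\ell^{3/2}}{\sqrt{\rho N}}.$$
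Substituting into (7) proves (a). ∎

## 5 Lower bounds

The following bounds hold for every clustering rule, including randomized rules with unlimited computation. The rule may know the family of problems, but not which member generated the data.

**Theorem 7 (Optimality of the sample size)** *There are universal constants $c,\varepsilon_0,\eta_0,k_0>0$ with the following properties.*

*(a) Let $K\ge2$, $k\ge k_0$ and $0\le\eta\le\eta_0$. There are a finite space, an estimator $Q_k$, and a finite family of pairs $(P,Q)$ satisfying (E) and (C) with $\varepsilon=\varepsilon_0$, such that every rule using*
$$n\le c\,k^2\min\{\sqrt k,1/\eta\}\,L^2$$
*points has $Q(f_n)>Q^*+4\varepsilon_0$ with probability at least $1/3$ on some member of the family.*

*(b) For all $\alpha,\beta$ as in Theorem 3(b) and all small $\varepsilon$, there is a family satisfying (3) on which $\Omega(\varepsilon^{-\chi})$ points are needed to achieve $Q(f_n)\le Q^*+\varepsilon$ with probability above $2/3$. Without the continuity assumption, the same holds with $\chi=5/(2\alpha)$.*

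*Proof.* Notation in this proof is local. Let $b=\lfloor\log_2K\rfloor$, and read labels as vectors in $\mathbb F_2^b$ through a fixed surjection. Take an integer $s\ge192^2$ and an odd $j\le s$. Put
$$\gamma=\frac1{2\sqrt j},\qquad M=\Big\lfloor\frac{s^2}{192\sqrt j}\Big\rfloor\ge\max\Big\{s,\frac{s^2}{384\sqrt j}\Big\}.$$

*Distributions.* The space consists of *voters* $(i,u,v,\xi)\in[M]\times[b]^2\times\mathbb F_2$ and *checkers* $(i,w)\in[M]\times\mathbb F_2^b$. We call $i$ the cell of the point. The unknown parameter $\tau$ is a list of $M$ binary $b\times b$ matrices. Under $P_\tau$, each type has probability $1/2$, and all coordinates except $\xi$ are independent and uniform. The bit $\xi$ equals $\tau_i(u,v)$ with probability $(1+\gamma)/2$.

*The test.* A voter with label $y$ votes $+1$ if $y_v=\xi$, and $-1$ otherwise. A checker votes by a fair coin. A voter with label $y$ and a checker with label $y'$ *conflict* if they share a cell and $\langle y,w\rangle\ne y'_u$.

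Take three groups of $s$ labeled points. The test passes if the first $j$ points of group one have a positive vote total and no voter in group two conflicts with a checker in group three. Let $h\in[0,1]$ be the probability of passing over the coins, and let $R(f)$ be its expectation under $P_\tau$. Then
$$R(f)=\psi(\mu(f))\,\pi(f).$$
Here $\mu(f)$ is the mean vote and $\pi(f)$ is the probability of no conflict. The function $\psi(\mu)$ is the probability that $j$ independent signs of mean $\mu$ have positive sum.

Writing $j=2l+1$, we have $\psi'(\mu)=\frac j2\binom{2l}l4^{-l}(1-\mu^2)^l$ and $(2j)^{-1/2}\le\binom{2l}l4^{-l}\le j^{-1/2}$. Hence $0\le\psi'\le\sqrt j/2$ everywhere, and $\psi'\ge\sqrt j/4$ on $[-\gamma,\gamma]$.

*Continuity.* We have $|\mu(f)-\mu(g)|\le2\operatorname{dist}(f,g)$. The conflict outcomes for $f$ and $g$ can differ only if some pair sharing a cell contains a point where $f\ne g$. This has probability at most $2s^2\operatorname{dist}(f,g)/M$. Therefore
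$$|R(f)-R(g)|\le800\sqrt j\,\operatorname{dist}(f,g).\tag{15}$$

*A good partition reveals $\tau$.* Define $\hat\tau_i(u,v)=f(i,u,v,0)_v$, and let $\Delta$ be the fraction of entries where $\hat\tau\ne\tau$. Let $\rho$ be the fraction of triples $(i,u,v)$ for which the vectors $f(i,u,v,0)$ and $f(i,u,v,1)$ differ. Then $\mu(f)\le\mu_0+\rho$, where $\mu_0=\gamma(1/2-\Delta)$. Since $\psi(\mu_0)\ge1/4$,
$$\psi(\mu(f))\le\psi(\mu_0)(1+2\sqrt j\rho).$$

Two different vectors have different inner products with half of all $w$, and each value of $\xi$ has probability at least $1/4$. So a given pair from groups two and three is a conflicting voter and checker with probability $p\ge\rho/(32M)$. The number $Z$ of conflicts satisfies $\mathbb EZ=s^2p$ and
$$\mathbb EZ^2\le s^2p+2s^3p/M+s^4p^2\le3s^2p+s^4p^2.$$
The second moment inequality gives $\pi(f)\le(1+s^2p/3)^{-1}\le(1+2\sqrt j\rho)^{-1}$. Hence $R(f)\le\psi(\mu_0)$.

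On the other hand, label each voter by row $u$ of $\tau_i$ and each checker by $\tau_iw$. This partition has no conflicts and achieves $\psi(\gamma/2)$. Thus
$$\sup R-R(f)\ge\psi(\gamma/2)-\psi(\gamma/2-\gamma\Delta)\ge\Delta/8.\tag{16}$$

*Estimating $\tau$ is hard.* We use Assouad's argument. Flipping one entry of $\tau$ gives relative entropy
$$\frac{\gamma}{2Mb^2}\ln\frac{1+\gamma}{1-\gamma}\le\frac1{2Mb^2j}$$
per observation. If $n\le s^2\sqrt j\,b^2/2400$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/5$. For uniform $\tau$, every rule then has $\mathbb E\Delta\ge2/5$, so $\mathbb P(\Delta>1/10)\ge1/3$. By (16), for some $\tau$,
$$\mathbb P\big(\sup R-R(f_n)>1/80\big)\ge1/3.\tag{17}$$

*Part (a).* Take $\varepsilon_0=1/320$, $\eta_0=\varepsilon_0/800$ and $s=\lfloor k/(3\cdot320^2)\rfloor$. Let $j\le s$ be the largest odd number with $800\sqrt j\,\eta\le\varepsilon_0$. Put $Q=-R$, and let $Q_k$ average $-h$ over $320^2$ disjoint blocks. Chebyshev's inequality gives (E), and (15) gives (C). Since $s^2\sqrt j\,b^2\ge c\,k^2\min\{\sqrt k,1/\eta\}L^2$, the claim follows from (17).

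*Part (b).* Put $\lambda=80\varepsilon$, $Q=-\lambda R$ and $s=\lfloor\lambda^{-1/\alpha}/3\rfloor$. For $k<3s$, let $Q_k=0$, which has error at most $\lambda\le k^{-\alpha}$. For $k\ge3s$, average $-\lambda h$ over $\lfloor k/(3s)\rfloor$ blocks. The expected error is at most $\lambda\sqrt{3s/k}\le k^{-\alpha}$.

Let $j\le s$ be the largest odd number with $800\sqrt j\le\lambda^{-1/\beta}$. By (15),
$$|Q(f)-Q(g)|\le\lambda\min\{1,\lambda^{-1/\beta}\operatorname{dist}(f,g)\}\le\operatorname{dist}(f,g)^\beta.$$
Now $s^2\sqrt j$ has order $\varepsilon^{-\chi}$, and (17) applies. If continuity is not required, take the largest odd $j\le s$. ∎

## 6 Discussion

Theorems 1 and 7 describe the price of passing from evaluating a clustering objective to minimizing it. The estimator speed and the continuity assumed by von Luxburg et al. (2007) are not needed for consistency. They determine the sample size, and continuity lowers its worst-case order only when $\eta$ exceeds $k^{-1/2}$. In particular, every objective that can be estimated uniformly at rate $n^{-1/2}$ can be minimized at rate $n^{-1/5}$. Over this class the rate is optimal, even for Lipschitz objectives. Particular objectives such as the normalized cut may admit faster rates.

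The closest quantitative work concerns the optimal *value* of dense constraint satisfaction problems, beginning with Goldreich et al. (1998). Bender and Krauthgamer (2026) and Bei and Wu (2026) show that $O(\varepsilon^{-2})$ sampled variables suffice, for maximum cut and for fixed arity and alphabet respectively. The former also recover a cut of a finite graph by querying all its vertices. The constants of the latter are exponential in the arity. For growing arity $k$, Bernasconi et al. (2026) need $\tilde O(k^{12}\varepsilon^{-6}\log^2K)$ variables, and Blais and Seth (2024) test satisfiability with $\tilde O(Kk^3/\varepsilon)$. Lovász and Vesztergombi (2013) prove qualitatively that optimizing an estimable graph parameter over colorings gives an estimable parameter. Theorem 1 goes further in two respects: it constructs a partition of the unseen population, and it identifies the role of continuity.

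Several of our tools come from elsewhere. Greedy extension appears in the experiments of von Luxburg et al. (2007), and the exchange is related to the hybrid arguments of Goldreich et al. (1998) and Mathieu and Schudy (2008). Averaging the $g_t$ is an online-to-batch conversion. Section 4.3 follows the symmetrization and contraction approach of Bender and Krauthgamer and of Bei and Wu, combined with the offsets of Liang et al. (2015). Lemmas 5 and 6 build on the information bounds of Russo and Zou (2016) and their chained form by Asadi et al. (2018). The exponential inequality behind (13) is used by Cesa-Bianchi et al. (2007). Enforcing consistency through collisions, as in Section 5, is the birthday idea of Aaronson et al. (2014).

Two questions remain open. For $\eta>k^{-1/2}$ and growing $K$, our bounds can differ by a factor of order $K/\log K$. We have also not determined the optimal dependence on $\delta$.

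## References

S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *CCC*, 2014.

A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *NeurIPS*, 2018.

X. Bei and W. Wu. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

M. Bernasconi, M. Castiglioni, A. Celli, G. Farina, and G. Malavolta. A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203, 2026.

E. Blais and C. Seth. New graph and hypergraph container lemmas with applications in property testing. In *STOC*, 2024.

S. Bubeck and U. von Luxburg. Nearest neighbor clustering: A baseline method for consistent clustering with arbitrary objective functions. *JMLR*, 10:657–698, 2009.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

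O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4), 1998.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

L. Lovász and K. Vesztergombi. Nondeterministic graph property testing. *Combinatorics, Probability and Computing*, 22, 2013.

C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: Go greedy. In *SODA*, 2008.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

U. von Luxburg, S. Bubeck, S. Jegelka, and M. Kaufmann. Consistent minimization of clustering objective functions. In *NIPS*, 2007.
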